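# A decidability dichotomy by query shape for Boolean conjunctive query answering in the triguarded fragment and with transitive guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean conjunctive query answering is decidable for the guarded fragment, but undecidable for the triguarded fragment and for the guarded fragment with transitive guards. We determine exactly which query shapes cause the undecidability. Call the hypergraph of a query *unicoherent* if none of its components can be partitioned into three connected, pairwise touching parts such that no atom meets all three. For triguarded theories without equality and constants, and arbitrary datasets, entailment of unions of unicoherent queries is finitely controllable and co-N2ExpTime-complete. For every self-join-free query of any other shape, finite and unrestricted entailment are undecidable, already for one fixed two-variable theory. If theories may contain constants, the decidable shapes are exactly the chordal ones in which every triangle lies in an atom. Unicoherence is also the frontier for finite and unrestricted entailment with transitive guards, for constant-free theories and datasets without transitive atoms. The positive results come from a rewriting of the query into guarded, two-variable and ground clauses.

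## 1 Introduction

A decidable logic is most useful as an ontology language if one can also answer *Boolean conjunctive queries* (BCQs) over it. This means deciding whether $\Sigma\cup D\models q$ for a theory $\Sigma$, a dataset $D$ and a query $q$. For the *guarded fragment* (GF) [ABN98] the problem is decidable. It is also *finitely controllable*, that is, it suffices to consider finite models [BGO14]. Zheng and Schmidt [ZS22] give saturation-based procedures that answer and rewrite BCQs for GF and its loosely guarded and clique-guarded extensions. They close by asking how far such methods reach, and among the candidates they name the *triguarded fragment* (TGF) and the *guarded fragment with transitive guards* (GF+TG).

TGF [RS18, KRS26] requires a guard only when a formula with three or more free variables is quantified. It contains the equality-free parts of both GF and two-variable logic. GF+TG [ST04] allows transitive predicates in guard positions, and TGF+TG [KM20] combines the two extensions. Satisfiability is decidable for all three logics, but BCQ answering is not [PH09, GPT13, KRS26]. Acyclic queries cause no difficulty for TGF, because they are equivalent to guarded sentences [GLS03]. This paper addresses two problems:

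- identifying the query shapes that can be answered over these logics, and
- rewriting queries of these shapes independently of the data.

One might expect acyclicity to be the frontier, and for queries with at most binary atoms it is. With higher arities much more is decidable. Consider the existential closures of

$$
\begin{aligned}
q_{\mathrm{tri}}&: R_1(x,y)\land R_2(y,z)\land R_3(x,z),\\
q_{\mathrm{tet}}&: R_1(x,y,z)\land R_2(x,y,u)\land R_3(x,z,u)\land R_4(y,z,u),\\
q_{\mathrm{wheel}}&: R_1(u,x_1,x_2)\land R_2(u,x_2,x_3)\land R_3(u,x_3,x_4)\land R_4(u,x_4,x_1).
\end{aligned}
$$

All three are cyclic. Over TGF, entailment of the triangle turns out to be undecidable and entailment of the tetrahedron decidable. Entailment of the wheel is decidable for constant-free theories, and undecidable once the theory may mention a single constant. What separates these cases is a discrete form of *unicoherence*, a topological property that spheres and discs have and circles lack. Table 1 summarises the results.

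| Theories | Decidable shapes | Finitely controllable | Complexity for unions of such BCQs |
|---|---|---|---|
| TGF without constants | unicoherent | yes | co-N2ExpTime-complete |
| TGF with constants | hereditarily unicoherent | yes | co-N2ExpTime-complete |
| GF+TG, TGF+TG | unicoherent | no, but finite entailment is decidable too | 2ExpTime-hard, in 3ExpTime |

**Table 1.** TGF is taken without equality. In the last row, theories have no constants and datasets have no transitive atoms. In each row, finite and unrestricted entailment are undecidable for every self-join-free BCQ of any other shape.

The contributions of this paper are:

- A complete classification of query shapes for each of these logics (Theorem 21).
- A rewriting of queries of the decidable shapes into Horn clauses. The dataset enters only through the grounding of a fixed clausal set (Theorems 13 and 14).
- A construction of counter-models that labels pairs of elements at random with edges of a locally acyclic cover (Section 5). It works for finite and infinite structures alike.
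- Tight bounds on combined and data complexity for TGF (Theorem 17).

**Section 2** fixes notation and the research questions. **Section 3** introduces unicoherent queries and **Section 4** defines the rewriting. **Section 5** develops the cover construction, which **Section 6** uses to prove the rewriting correct. **Section 7** derives the decision procedures and their complexity, and **Section 8** proves that all remaining shapes are undecidable. **Sections 9** and **10** discuss related work and open problems.

## 2 Basic notions, fragments and the querying problems

### Basic notions

Signatures consist of predicate symbols and constants. A *theory* is a finite set of sentences and a *dataset* is a finite set of ground atoms. A *BCQ* is the existential closure of a conjunction of atoms without equality. A *match* of a BCQ in a structure is an assignment that makes all its atoms true. A BCQ is *self-join-free* if no predicate occurs in it twice.

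We assume that query atoms have positive arity and contain no constants. A constant $c$ in a query can be replaced by a new variable $x_c$, adding $A_c(x_c)$ to the query and $A_c(c)$ to the dataset for a fresh predicate $A_c$.

Let $q$ be a union, that is, a disjunction, of BCQs. A *counter-model* is a model of $\Sigma\cup D$ in which $q$ is false. We write $\Sigma\cup D\models q$ if there is no counter-model, and $\Sigma\cup D\models_{\mathrm{fin}}q$ if there is no finite one.

The *shape* of a BCQ is the hypergraph whose vertices are its variables and whose edges are the variable sets of its atoms. Two distinct vertices of a hypergraph $H$ are *adjacent* if they lie in a common edge. This defines the *graph of $H$*, to which neighbours, cycles, connected sets and components refer. For a set $W$ of vertices, $H[W]$ has vertex set $W$ and the edges $e\cap W$.

A *tree decomposition* of $H$ is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie in a bag, and the nodes containing any given vertex must form a non-empty subtree.

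### The fragments

**Definition 1.** TGF is the least set of equality-free formulas satisfying the following conditions.

1. It contains $\top$, $\bot$ and all atoms, and is closed under Boolean connectives.
2. If it contains $F$, and $G$ is an atom in which all free variables of $F$ and the non-empty tuple $\bar x$ occur, then it contains $\exists\bar x(G\land F)$ and $\forall\bar x(G\to F)$. The atom $G$ is the *guard*.
3. If it contains $F$ and $F$ has at most two free variables, one of which is $x$, then it contains $\exists xF$ and $\forall xF$.

**Definition 2.** Suppose some binary predicates are declared *transitive* and must be interpreted by transitive relations. TGF+TG consists of the constant-free TGF formulas in which transitive predicates occur only as guards. GF+TG is defined in the same way, without 3. of Definition 1 but with equality atoms, which may also be guards.

For these two logics we assume throughout that datasets contain no transitive predicates. Queries may contain them. For all logics, datasets may contain constants even when theories do not.

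We use the following known results.

**Theorem 3.**

1. [RS18, KR21, KRS26] Every satisfiable TGF theory has a finite model. Satisfiability of constant-free TGF theories is 2ExpTime-complete. For a fixed TGF theory $\Sigma$, satisfiability of $\Sigma\cup D$ is in NP, and it is NP-hard for some $\Sigma$.
2. [ST04, KM20, KR21] Satisfiability and finite satisfiability are 2ExpTime-complete for GF+TG and for TGF+TG.

### The querying problems

**Question 1.** For which hypergraphs $H$ is entailment of BCQs of shape $H$ decidable over TGF, GF+TG and TGF+TG? Is the answer the same for finite entailment?

**Question 2.** For these shapes, can the query be compiled once into clauses that reduce entailment over every dataset to satisfiability in the same logic?

## 3 Unicoherent queries

**Definition 4.** A *hollow triangle* in a hypergraph consists of three pairwise disjoint, connected sets $V_1,V_2,V_3$ of vertices such that any two of them are met by a common edge, but no edge meets all three. It is *spanning* if $V_1\cup V_2\cup V_3$ is a component.

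A hypergraph is *unicoherent* if it has no spanning hollow triangle, and *hereditarily unicoherent* if it has no hollow triangle. A BCQ has these properties if its shape does.

Thus $H$ is hereditarily unicoherent if and only if every $H[W]$ is unicoherent. The next lemma gives convenient tests. A triangle of the graph of $H$ is *covered* if its three vertices lie in one edge.

**Lemma 5.** i) $H$ is hereditarily unicoherent if and only if its graph is chordal and all its triangles are covered. ii) If every cycle is a sum modulo 2 of covered triangles, then $H$ is unicoherent.

*Proof.* Suppose $V_1,V_2,V_3$ is a hollow triangle. Call a cycle inside $V_1\cup V_2\cup V_3$ *odd* if it makes an odd number of steps between $V_1$ and $V_2$. An odd cycle exists: choose one adjacent pair for each two parts and join these pairs by paths inside the parts. An odd triangle has a vertex in each part, so it is not covered.

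i) A chord splits an odd cycle into two shorter cycles, one of which is odd. Hence in a chordal graph a shortest odd cycle is a triangle, and this triangle is not covered. Conversely, if $v_1,\dots,v_k$ is an uncovered triangle or a chordless cycle with $k\ge4$, then $\{v_1\},\{v_2\},\{v_3,\dots,v_k\}$ is a hollow triangle.

ii) Suppose the hollow triangle is spanning. An odd cycle is then a sum of covered triangles inside the component $V_1\cup V_2\cup V_3$. Parity is additive, so one of them is odd, a contradiction. ∎

A hypergraph is acyclic if and only if its graph is chordal and *all* cliques lie in edges [BFMY83]. So acyclic queries are hereditarily unicoherent, and so is the cyclic query $q_{\mathrm{tet}}$.

By ii), every triangulation of a disc or a sphere, with one ternary atom for each face, is unicoherent. These queries have unbounded treewidth. They include $q_{\mathrm{wheel}}$, which is not chordal.

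A query in which some variable occurs in every atom is also unicoherent. Indeed, that variable would lie in one part of a spanning hollow triangle, and an edge meeting the other two parts would meet all three.

The main result of this section says that unicoherence turns a global connection between two neighbours of a vertex into a local one.

**Lemma 6.** Let $H$ be unicoherent, and let $u,w$ be neighbours of $v$ that lie in the same component of $H-v$. Then there are neighbours $u=u_0,\dots,u_m=w$ of $v$ such that each set $\{v,u_i,u_{i+1}\}$ lies in an edge.

*Proof.* Let $Y$ be the component of $H-v$ containing $u$ and $w$. The existence of such a sequence is an equivalence relation on the neighbours of $v$ in $Y$, and its classes are connected. Choose a spanning tree of each class and extend this forest to a spanning tree of $Y$.

Suppose $w$ is not in the class of $u$. The tree path from $u$ to $w$ then has a step that leaves this class, and this step belongs to none of the trees chosen for the classes. Deleting it splits $Y$ into connected sets $V_2\ni u$ and $V_3\ni w$ without splitting any class.

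Let $V_1$ be the component of $v$ in $H$ with $Y$ removed. It is connected, because every other component of $H-v$ inside it contains a neighbour of $v$. Any two of $V_1,V_2,V_3$ are met by a common edge. An edge that meets both $V_1$ and $Y$ contains $v$, so its vertices in $Y$ belong to one class. Hence no edge meets all three sets. They form a spanning hollow triangle, a contradiction. ∎

In particular, if all edges have at most two vertices, then $H$ is unicoherent if and only if its graph is a forest.

## 4 Separating query clauses

### The separation clauses

The separation rule [SH00] cuts a clause in two by means of a fresh predicate. Zheng and Schmidt use it to turn an acyclic query into guarded clauses. We separate a query along all elimination orders of its variables, and then keep only instances of the resulting clauses that lie in TGF.

Let $q$ be a BCQ. For a non-empty connected set $Z$ of variables, let $\partial Z$ be the set of variables outside $Z$ that have a neighbour in $Z$, listed in a fixed order. Let $P_Z$ be a fresh predicate of arity $|\partial Z|$. The set $\mathrm{Sep}(q)$ contains, for each such $Z$ and each $x\in Z$, the clause

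$$
\bigwedge_{\substack{\alpha\text{ atom of }q\\ x\in\mathrm{var}(\alpha)\subseteq\partial Z\cup\{x\}}}\!\!\alpha\;\;\land\!\!\bigwedge_{Z'\text{ component of }Z\setminus\{x\}}\!\!P_{Z'}(\partial Z')\;\to\;P_Z(\partial Z).\tag{$S_{Z,x}$}
$$

All variables of this clause lie in $\partial Z\cup\{x\}$. The set also contains the *goal clause* $\bigwedge_Z P_Z\to\bot$, where $Z$ ranges over the components of $q$. For a union of BCQs we take the union of these sets, with different fresh predicates for different disjuncts.

### The rewriting

Fix a theory $\Sigma$, a union $q$ of BCQs and a dataset $D$. Let $\sigma$ be the set of predicates in $\Sigma$ and $q$, and let $C$ be the set of constants in $\Sigma$. Atoms of $D$ with predicates outside $\sigma$ do not affect entailment, so we discard them.

The *rewriting* $\Gamma$ contains the following sentences for each $\gamma\in\mathrm{Sep}(q)$.

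- **(a)** $\forall\bar z(R(\bar z)\to\gamma\theta)$, where $R\in\sigma$ has positive arity, $\bar z$ are distinct variables, and $\theta$ maps the variables of $\gamma$ into $\bar z\cup C$.
- **(b)** The universal closure of $\gamma\theta$, where $\theta$ maps the variables of $\gamma$ into $\{z_1,z_2\}\cup C$.

Its *grounding* $\Gamma_D$ contains:

- **(c)** all instances of clauses of $\mathrm{Sep}(q)$ over the constants of $\Sigma\cup D$.

Both sets are TGF theories, and $\Gamma$ does not depend on $D$. They can be computed in exponential time, and in polynomial time if the number of variables per disjunct is bounded.

**Definition 7.** A subset of a structure $\mathfrak A$ is a *face* if (a) its elements occur in one tuple of a $\sigma$-relation, or (b) it has at most two elements, or (c) its elements are values of constants of $D$.

A match $h$ of a BCQ in $\mathfrak A$ is *tree-like* if the shape of the BCQ has a tree decomposition such that $h(Y)\setminus C^{\mathfrak A}$ is a face for every bag $Y$. Here $C^{\mathfrak A}$ is the set of values of the constants in $C$.

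**Lemma 8.** i) Every structure in which $q$ is false expands to a model of $\Gamma\cup\Gamma_D$. ii) In a model of $\Gamma\cup\Gamma_D$, no disjunct of $q$ has a tree-like match.

*Proof.* i) Interpret $P_Z(\partial Z)$ as the conjunction of the atoms meeting $Z$, with the variables of $Z$ existentially quantified. An atom meeting $Z$ either occurs in the body of $S_{Z,x}$, or meets exactly one component $Z'$ of $Z\setminus\{x\}$ and has all its variables in $Z'\cup\partial Z'$. Witnesses for different components can therefore be combined, and $S_{Z,x}$ holds under every assignment. The goal clauses hold because $q$ is false.

ii) In a model $\mathfrak A$ of $\Gamma\cup\Gamma_D$, every clause of $\mathrm{Sep}(q)$ holds under every assignment whose image, with $C^{\mathfrak A}$ removed, is a face. Suppose $h$ is a tree-like match, and fix a tree decomposition witnessing this. We show by induction on $|Z|$ that $P_Z(h(\partial Z))$ holds whenever $Z$ is non-empty and connected and $\partial Z$ lies in a bag.

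The nodes whose bags meet $Z$ form a subtree, since $Z$ is connected. This subtree and the subtrees of the variables in $\partial Z$ intersect pairwise. By the Helly property of subtrees they have a common node. Hence some bag contains $\partial Z\cup\{x\}$ for some $x\in Z$. This bag also contains $\partial Z'$ for each component $Z'$ of $Z\setminus\{x\}$. By induction the body of $S_{Z,x}$ holds under $h$. The clause itself holds under $h$, so its head does too.

For a component $Z$ of the query, $\partial Z$ is empty, so $P_Z$ holds. This violates the goal clause. ∎

It remains to turn a model without tree-like matches into a model without any matches. For GF one would pass to the unravelling, but unravelling does not preserve TGF sentences. The next section provides a replacement.

## 5 Covers with randomly labelled pairs

### Locally acyclic covers

A *complex* $(A,K)$ is a non-empty set $A$ with a family $K$ of finite subsets that contains all singletons and is closed under subsets. The faces of a structure form a complex. Below, "countable" includes finite.

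**Definition 9.** An *$n$-acyclic cover* of $(A,K)$ is a complex $(\hat A,\hat K)$ with a map $\rho:\hat A\to A$ satisfying the following conditions.

- **(C1)** If $S\in\hat K$, then $\rho(S)\in K$.
- **(C2)** If $S\in\hat K$ and $\rho(S)\cup\{a\}\in K$, then $S\cup\{v\}\in\hat K$ for some $v$ with $\rho(v)=a$.
- **(C3)** For every $W\subseteq\hat A$ with $|W|\le n$, the hypergraph $(\hat A,\hat K)[W]$ has a tree decomposition whose bags belong to $\hat K$.

**Lemma 10.** For every $n$, each countable complex has a countable $n$-acyclic cover, and each finite complex has a finite one.

*Proof.* The first claim is the usual unravelling. Start with no vertices and $\hat K=\{\emptyset\}$, and perform $\omega$ rounds. In each round, for every $S\in\hat K$ and every $a$ with $\rho(S)\cup\{a\}\in K$, add a new vertex $v$ with $\rho(v)=a$, and add all subsets of $S\cup\{v\}$ to $\hat K$. Conditions (C1) and (C2) hold in the limit. Attaching each bag $S\cup\{v\}$ to an earlier bag containing $S$, starting from an empty bag, gives a tree decomposition of the whole cover. Its restriction to $W$ gives (C3).

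The second claim follows from a theorem of Otto [Ott12]. For every finite hypergraph and every $N$, that theorem provides a finite hypergraph with a map $\rho$ onto the given one such that:

- every clique lies in an edge, and every cycle of length between $4$ and $N$ has a chord;
- $\rho$ maps each edge bijectively onto an edge;
- for each edge $\hat e$ of the new hypergraph and each edge $f$ of the given one, there is an edge $\hat f$ with $\rho(\hat f)=f$ and $\rho(\hat e\cap\hat f)=\rho(\hat e)\cap f$.

Apply this to the non-empty members of $K$ with $N\ge n$, and close the resulting edges under subsets. Condition (C1) is immediate. For (C2), take $\hat e\supseteq S$ and $f=\rho(S)\cup\{a\}$. Then $S\subseteq\hat f$, because $\rho$ is injective on $\hat e$. Finally, the hypergraph induced on at most $n$ vertices is chordal and has all its cliques in edges. It is therefore acyclic [BFMY83], which gives (C3). ∎

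### Labelling pairs

Fix a countable complex $(A,K)$ and a countable $n$-acyclic cover of it. For a non-empty index set $I$, let $X=A\times I$ and let $\pi:X\to A$ be the projection.

A *labelling* assigns a vertex $\lambda(x,y)\in\hat A$ to every ordered pair of distinct $x,y\in X$ with $\{\pi x,\pi y\}\in K$. Informally, $\lambda(x,y)$ is the role that $x$ plays towards $y$. A *chart* of a finite set $S\subseteq X$ is a map $s:S\to\hat A$ such that

$$
\rho\circ s=\pi\text{ on }S,\qquad s(S)\in\hat K,\qquad \lambda(x,y)=s(x)\text{ for all distinct }x,y\in S.
$$

A set is *coherent* if it has a chart. Subsets of coherent sets are coherent.

**Lemma 11.** For every $k\ge1$ there are an index set $I$, finite if $\hat A$ is finite, and a labelling with the following properties.

- **(L1)** If $|S|\le2$ and $\pi(S)\in K$, then $S$ is coherent.
- **(L2)** If $S$ is coherent, $|S|<k$ and $\pi(S)\cup\{a\}\in K$, then $S\cup\{z\}$ is coherent for some $z$ with $\pi z=a$.

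*Proof.* For $\{a,b\}\in K$, where $a=b$ is allowed, the set

$$E(a,b)=\{(u,v):\rho u=a,\ \rho v=b,\ \{u,v\}\in\hat K\}$$

is non-empty by (C2). Fix a probability distribution of full support on it, uniform if $\hat A$ is finite. Order $X$ linearly. For all $x<y$ with $\{\pi x,\pi y\}\in K$, draw $(\lambda(x,y),\lambda(y,x))$ independently from $E(\pi x,\pi y)$. Every outcome satisfies (L1).

A *request* is a triple $(S,s,v)$, where $S\subseteq X$ has fewer than $k$ elements, $s:S\to\hat A$ satisfies $\rho\circ s=\pi$, and $s(S)\cup\{v\}\in\hat K$. This notion does not depend on $\lambda$. An element $z\notin S$ with $\pi z=\rho v$ *serves* the request if $\lambda(x,z)=s(x)$ and $\lambda(z,x)=v$ for all $x\in S$. For different $z$ these events concern disjoint sets of pairs, so they are independent. Their probabilities have a positive lower bound that depends only on the request.

If $\hat A$ is infinite, take $I=\mathbb N$. There are countably many requests and each is served almost surely, so almost surely all are served.

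If $\hat A$ is finite, a request stays unserved with probability at most $(1-|\hat A|^{-2k})^{|I|-k}$. The number of requests is polynomial in $|I|$. Hence for a large enough finite $I$, some outcome serves all requests.

Such an outcome satisfies (L2). Given a chart $s$ of $S$, condition (C2) yields $v$ with $\rho v=a$ and $s(S)\cup\{v\}\in\hat K$. If $z$ serves $(S,s,v)$, then extending $s$ by $z\mapsto v$ gives a chart of $S\cup\{z\}$. ∎

An element of $X$ plays different roles towards different partners. The main result of this section shows that within a 2-connected part of a unicoherent query, each variable sees only one role.

**Lemma 12.** Let $H$ be a unicoherent hypergraph with at most $n$ vertices, and let $h$ map its vertices into $X$ so that the image of every edge is coherent. Then $H$ has a tree decomposition such that $\pi h(Y)\in K$ for every bag $Y$.

*Proof.* *Step 1: contraction.* Identify two vertices if they are joined by a path on which $h$ is constant. The classes are connected, so the preimage of a spanning hollow triangle of the quotient would be a spanning hollow triangle of $H$. Hence the quotient is unicoherent. Taking preimages of bags turns a tree decomposition of the quotient into one of $H$ with the same images. We may therefore assume that adjacent vertices have different images under $h$.

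*Step 2: lifting a block.* Let $Z$ be a block of the graph of $H$, that is, the vertex set of a maximal 2-connected subgraph or of a bridge. Let $v\in Z$. We claim that $\lambda(hv,hu)$ is the same for all neighbours $u$ of $v$ in $Z$.

Since $Z\setminus\{v\}$ is connected, Lemma 6 joins any two such neighbours by a sequence $u_0,\dots,u_m$ in which each $\{v,u_i,u_{i+1}\}$ lies in an edge $e$. If $s$ is a chart of $h(e)$, then

$$\lambda(hv,hu_i)=s(hv)=\lambda(hv,hu_{i+1}).$$

This proves the claim. Call the common value $g(v)$.

On every edge $e\subseteq Z$ with at least two vertices, $g$ equals $s\circ h$ for a chart $s$ of $h(e)$. Hence $g(e)\in\hat K$, and $\rho\circ g=\pi\circ h$ on $Z$. Apply (C3) to $g(Z)$ and take the preimages of the bags under $g$. This gives a tree decomposition for $Z$ and the edges inside $Z$. By (C1), $\pi h$ maps each of its bags to a member of $K$.

*Step 3: gluing.* Every edge with at least two vertices is a clique, so it lies in a block. Give each isolated vertex and each cut vertex $v$ a new node with bag $\{v\}$. For each block containing a cut vertex $v$, link this node to one bag of that block that contains $v$. Blocks and cut vertices form a forest, so the result is a forest. Joining its trees arbitrarily gives the required tree decomposition. ∎

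## 6 Rewriting unicoherent queries

### The triguarded fragment

A union $q$ of BCQs is *admissible for $\Sigma$* if all its disjuncts are hereditarily unicoherent, or if $\Sigma$ has no constants and all disjuncts are unicoherent. The next theorem answers Question 2 for TGF.

**Theorem 13.** Let $\Sigma$ be a TGF theory, $q$ admissible for $\Sigma$, and $D$ a dataset. There is a (finite) counter-model if and only if $\Sigma\cup D\cup\Gamma\cup\Gamma_D$ has a (finite) model.

*Proof.* The direction from left to right is i) of Lemma 8. For the converse, let $\mathfrak A$ be a model of $\Sigma\cup D\cup\Gamma\cup\Gamma_D$, which we may take to be countable. Let $K$ be its family of faces. Let $n$ bound the number of variables in each disjunct, and let $k$ bound the arities in $\sigma$ and the number of constants in $D$. Lemmas 10 and 11 give an $n$-acyclic cover of $(A,K)$, a set $X$ and a labelling. All of them are finite if $\mathfrak A$ is.

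*The structure.* Let $B$ be the disjoint union of $X$ and $C$, and extend $\pi$ by $\pi c=c^{\mathfrak A}$. Call $S\subseteq B$ coherent if $S\setminus C$ is. For $R\in\sigma$ put

$$R^{\mathfrak B}=\{\bar b:\text{the entries of }\bar b\text{ form a coherent set and }\pi\bar b\in R^{\mathfrak A}\}.$$

Each constant in $C$ denotes itself. The values in $\mathfrak A$ of the remaining constants $d$ of $D$ form a face. By repeated use of (L2), we can interpret these constants inside one coherent set so that $\pi(d^{\mathfrak B})=d^{\mathfrak A}$. Then $\mathfrak B\models D$, and $\pi$ is a surjective homomorphism with respect to $\sigma$.

*The theory holds.* We show by induction on the subformulas $F$ of $\Sigma$ that

$$\mathfrak B\models F[\beta]\iff\mathfrak A\models F[\pi\circ\beta]\tag{$*$}$$

for every assignment $\beta$ to the free variables of $F$ whose image is coherent. For atoms this is the definition of $\mathfrak B$, and the Boolean cases are immediate. By duality it suffices to treat existential quantifiers.

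Consider $\exists\bar x(G\land F)$. An assignment satisfying $G$ in $\mathfrak B$ has a coherent image. So by induction, witnesses in $\mathfrak B$ project to witnesses in $\mathfrak A$. Conversely, suppose $\pi\circ\beta$ extends to an assignment satisfying $G\land F$ in $\mathfrak A$. All its values occur in one tuple of a $\sigma$-relation, so they form a face. By (L2) we can lift the values of $\bar x$ one at a time, keeping the image of $\beta$ coherent. By induction the lifted assignment satisfies $G\land F$.

Consider $\exists xF$, where $F$ has at most two free variables. By (L1) and (b) of Definition 7, every assignment to these variables has a coherent image. Hence $(*)$ follows by induction and the surjectivity of $\pi$.

It follows that $\mathfrak B\models\Sigma$.

*The query fails.* Suppose $h$ is a match in $\mathfrak B$ of a disjunct of shape $H$, and let $W=h^{-1}(X)$. If $C$ is empty, then $W$ contains all variables. So by admissibility $H[W]$ is unicoherent in either case. The match $h$ sends its edges to coherent sets. Take the tree decomposition of $H[W]$ given by Lemma 12, and add the variables outside $W$ to every bag. The result shows that $\pi\circ h$ is a tree-like match in $\mathfrak A$. This contradicts ii) of Lemma 8. ∎

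### Transitive guards

We first remove transitive predicates from the query. Replace each transitive $T$ in $q$ by a fresh ordinary predicate $T'$, and add $\forall xy(T(x,y)\to T'(x,y))$ to $\Sigma$. This preserves shapes. It also preserves the existence of (finite) counter-models, since $T'$ must contain $T$ and may be taken equal to it. Afterwards transitive predicates occur in $\Gamma$ only as guards, and do not occur in $\Gamma_D$.

For GF+TG we make one more change. Item (b) of the rewriting becomes $\forall z(z=z\to\gamma\theta)$, where $\theta$ maps all variables to $z$. Item (b) of Definition 7 becomes "it has at most one element". The proof of Lemma 8 is unaffected.

**Theorem 14.** With these conventions, the equivalence of Theorem 13 holds for GF+TG and TGF+TG theories, unions of unicoherent BCQs and datasets without transitive atoms.

*Proof.* Build $\mathfrak B$ as in the proof of Theorem 13, now with $C=\emptyset$ and $B=A\times I$. As before, $q$ has no match in $\mathfrak B$.

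For TGF+TG all pairs are coherent. So for transitive $T$, the relation $T^{\mathfrak B}$ is the full preimage of $T^{\mathfrak A}$, which is transitive. Nothing else needs to be checked.

For GF+TG, call a set *faithful* if it is coherent and $\pi$ is injective on it. Interpret the constants of $D$ in a faithful set, by lifting each of their values only once. Obtain $\mathfrak B'$ from $\mathfrak B$ by deleting

- every tuple whose entries do not form a faithful set, and
- from each transitive relation, every pair $((a,i),(b,j))$ with $i\ne j$.

By (L1), each transitive $T$ is now interpreted by a disjoint union of copies of $T^{\mathfrak A}$, one on each set $A\times\{i\}$. This relation is transitive. The dataset still holds because it has no transitive atoms, and deleting tuples creates no matches.

We check $(*)$ for $\mathfrak B'$, for GF+TG formulas and assignments with faithful images. It holds for equalities and non-transitive atoms, and transitive atoms occur only as guards. Consider $\exists\bar x(G\land F)$. An assignment satisfying $G$ in $\mathfrak B'$ has a faithful image, and its projection satisfies $G$. So witnesses project as before.

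For the converse, suppose first that $G$ is not transitive. Lift the witnesses by (L2), reusing the existing lift whenever a value has already been lifted. Now suppose that $G$ is transitive. Since $\bar x$ is non-empty, at most one variable of $G$ is free. Lift the witnesses into the copy $A\times\{i\}$ containing its value, or into any copy if there is no such variable. In both cases the image is faithful and $G$ holds, so the induction hypothesis applies to $F$.

Hence $\mathfrak B'$ is a counter-model, and it is finite if $\mathfrak A$ is. ∎

## 7 Answering unicoherent queries

### An upper bound for the rewritten theory

The rewriting has exponential length, but its formulas have few variables. We therefore need a bound for TGF satisfiability that separates these two parameters. The proof follows the mosaic method of [RS18, KRS26].

**Lemma 15.** Let $\varphi$ be a TGF sentence of length $\ell$ with $c$ constants, whose subformulas have at most $w\ge2$ free variables. Satisfiability of $\varphi$ can be decided in nondeterministic time $2^{O(\ell(w+c)^w)}$.

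*Proof.* Express universal quantifiers through existential ones. Let $Y$ be a set of at most $w$ new constants, called *parameters*. An *instance over $Y$* is a sentence obtained from a subformula of $\varphi$ by replacing its free variables with elements of $Y$ and constants of $\varphi$.

A *type over $Y$* is a truth assignment to these instances that respects the connectives, makes $\varphi$ true, and makes $\exists\bar xF$ true whenever it makes some $F[\bar x/\bar t]$ true. A *mosaic* is a set of types, closed under restriction and bijective renaming of parameters, with the following properties.

1. It contains exactly one type over $\emptyset$, and some type over a singleton.
2. If a member makes $\exists\bar xF$ true and has only the parameters of this sentence, then some member extends it and makes some $F[\bar x/\bar t]$ true.
3. Any two members over different singletons have a common extension in the set.

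Up to renaming there are $2^{O(\ell(w+c)^w)}$ types, so a mosaic can be guessed and checked within the stated time. If $\varphi$ has a model, the types induced by all maps from parameter sets into the model, injective or not, form a mosaic.

Conversely, given a mosaic, we build a set of parameters and a family of *typed* subsets. The family is closed under subsets, and its types agree under restriction. Start with one typed singleton and apply the following steps fairly.

- If a typed set has a type as in 2., add fresh parameters and give the enlarged set the extension provided by 2.
- If a pair of parameters is not yet typed, type it using 3.

Neither step assigns a new type to a set that is already typed. In the limit, take as domain all parameters and the constants of $\varphi$. Let an atom be true if its parameter set is typed and the type makes the atom true.

By induction, every instance with a typed parameter set has the truth value given by its type. If the type makes $\exists\bar xF$ true, the first step has supplied a witness. Conversely, suppose $F[\bar x/\bar t]$ is true in the structure. Its parameter set is typed, either because its guard is true or because the set has at most two elements. That type makes $F[\bar x/\bar t]$ true, and hence also $\exists\bar xF$. So the structure satisfies $\varphi$. ∎

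### A matching lower bound

Satisfiability for constant-free TGF is in 2ExpTime. Unicoherent queries raise the complexity of entailment to co-N2ExpTime, because they can attach a number of exponential length to every element.

**Lemma 16.** Entailment of unions of two unicoherent BCQs over constant-free TGF theories is co-N2ExpTime-hard, even with $D=\emptyset$ and arities at most five.

*Proof.* We use the following N2ExpTime-complete problem (see [BGG97, Section 6.1]). The input consists of $n$ in unary, a set of tiles with horizontal and vertical compatibility relations, and a tile $t_0$. The question is whether the torus $\mathbb Z_N^2$, where $N=2^{2^n}$, has a tiling that uses $t_0$.

We first equip each element of a unary predicate $\mathit{Pt}$, called a *point*, with one number in $\mathbb Z_N$. Read a word of length $m$ over $\{0,1\}^2$ as a pair of $m$-bit numbers. The properties "the two are equal" and "the second is the successor of the first modulo $2^m$" are regular. Fix a morphism $\mu$ into a finite monoid that recognises both. Ternary predicates, one for each monoid element, serve as *labels* of triples. The *address* of an element is its sequence of truth values for unary predicates $B_1,\dots,B_n$.

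The following conditions can be written as a TGF theory of polynomial size.

1. For all points $x,y$ there is a $z$ with $\mathit{Node}_0(x,y,z)$. Each triple in each of $\mathit{Node}_0,\dots,\mathit{Node}_n$ has exactly one label.
2. If $\mathit{Node}_i(x,y,z)$ and $i<n$, there are $z_0,z_1$, guarded by a fresh atom $G_i(x,y,z,z_0,z_1)$, with $\mathit{Node}_{i+1}(x,y,z_0)$ and $\mathit{Node}_{i+1}(x,y,z_1)$. Both agree with $z$ on $B_1,\dots,B_i$, and $\lnot B_{i+1}(z_0)\land B_{i+1}(z_1)$ holds. The label of $(x,y,z)$ is the product of the labels of $(x,y,z_0)$ and $(x,y,z_1)$.
3. If $\mathit{Node}_n(x,y,z)$, then $\mathit{Cell}(x,z)$ and $\mathit{Cell}(y,z)$. The label of the triple is the $\mu$-image of the pair of truth values of $\mathit{Bit}(x,z)$ and $\mathit{Bit}(y,z)$.
4. If $\mathit{Node}_0(x,y,z)$, then $\mathit{Eq}(x,y)$ and $\mathit{Suc}(x,y)$ hold exactly when the label indicates equality and successor, respectively.
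5. If $\mathit{Cell}(x,z)$, then $\mathit{Bit}(x,z)\lor\mathit{Nil}(x,z)$, $J(x,x,z)$ and $J(x,z,x)$ hold, and for each $i$,
$$\lnot B_i(z)\to L_i(x,z,z)\land R_i(x,z,x),\qquad B_i(z)\to L_i(x,z,x)\land R_i(x,z,z).$$

Consider the existential closure of

$$\mathit{Bit}(x,z)\land\mathit{Nil}(x,z')\land\bigwedge_{i=1}^n\big(L_i(x,z,u_i)\land J(x,u_i,v_i)\land R_i(x,z',v_i)\big).$$

It is unicoherent, since $x$ occurs in every atom. Suppose $z,z'$ are cells of $x$ with the same address, $\mathit{Bit}(x,z)$ is true and $\mathit{Bit}(x,z')$ is false. Then the query has a match: put $(u_i,v_i)=(z,x)$ if $B_i(z)$ is false, and $(u_i,v_i)=(x,z')$ otherwise.

By 1.–3., each point has a cell at every address. So in a counter-model each point has a well-defined word of $2^n$ bits, listed in the lexicographic order of addresses. By downward induction on $i$, the label of a triple $(x,y,z)$ in $\mathit{Node}_i$, for points $x$ and $y$, is the $\mu$-image of the segment of their words selected by the first $i$ address bits of $z$. Hence $\mathit{Eq}$ and $\mathit{Suc}$ have their intended meaning on points.

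Take two copies of these axioms and of the query, one for each coordinate, sharing only $\mathit{Pt}$. Add two-variable sentences stating that

- each point carries exactly one tile, and some point carries $t_0$;
- each point has a horizontal and a vertical successor point;
- points with equal coordinates carry the same tile, and successive points carry compatible tiles.

Every counter-model for the union of the two queries then yields a tiling.

Conversely, given a tiling, take $\mathbb Z_N^2$ as the set of points. For each coordinate and each ordered pair of points, add a binary tree of depth $n$ on new elements, with the intended addresses, bits and labels. Let $\mathit{Bit}$ hold only on cells, and interpret $\mathit{Nil}$, $J$, $L_i$ and $R_i$ minimally subject to 5.

In a match, $z$ and $z'$ would be cells of $x$ with different bits, so their addresses would differ at some $i$. This forces $(u_i,v_i)$ to be $(z,z')$ or $(x,x)$. But $J(x,u,v)$ holds only if exactly one of $u,v$ equals $x$. So the structure is a counter-model. ∎

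### The decision procedures

**Theorem 17.**

1. For TGF theories and admissible unions of BCQs, entailment and finite entailment coincide. The problem is co-N2ExpTime-complete, both with and without constants in the theory. It is coNP-complete in data complexity.
2. For GF+TG and TGF+TG theories, unions of unicoherent BCQs and datasets without transitive atoms, entailment and finite entailment are both in 3ExpTime.
3. If theories have no constants and the number of variables per disjunct is bounded, the problems in 1. and 2. are 2ExpTime-complete in combined complexity.

*Proof.* 1: If there is a counter-model, the theory $\Sigma\cup D\cup\Gamma\cup\Gamma_D$ is satisfiable. It has a finite model by Theorem 3, so there is a finite counter-model by Theorem 13.

This theory has exponential length, while its number of constants and the numbers of free variables of its subformulas are polynomial. Lemma 15 gives the upper bound and Lemma 16 the lower bound. For hereditarily unicoherent queries over theories with constants, hardness also follows from N2ExpTime-hardness of TGF satisfiability [RS18]. Indeed, for a fresh predicate $A$, the query $\exists xA(x)$ is entailed exactly if $\Sigma\cup D$ is unsatisfiable.

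Now fix $\Sigma$ and $q$. Then $\Gamma$ is fixed and $\Gamma_D$ has polynomial size. To verify non-entailment, guess a truth assignment satisfying $\Gamma_D$. Add each true atom to $D$. For each false atom $R(\bar c)$ add $\bar R(\bar c)$, where $\bar R$ is a fresh predicate subject to the fixed axiom $\forall\bar x(\bar R(\bar x)\to\lnot R(\bar x))$. Then run the NP procedure of Theorem 3. Hardness follows from Theorem 3 with the query $\exists xA(x)$.

2 and 3: Replace the constants in $D\cup\Gamma_D$ by variables $\bar x$, and quantify the conjunction of the resulting formulas existentially under a fresh guard $G(\bar x)$. This preserves (finite) satisfiability and produces a constant-free theory of the same logic as $\Sigma$. Its size is exponential in general, and polynomial under the assumption of 3. Theorems 3, 13 and 14 give the upper bounds. The lower bounds are again those for satisfiability. ∎

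The result also extends TGF itself by rules with unguarded, cyclic bodies.

**Corollary 18.** Consider TGF theories extended by rules $\forall\bar x(\varphi\to F)$ of the following form. The body $\varphi$ is a conjunction of query atoms with variables $\bar x$. The head $F$ is a TGF formula with free variables among a non-empty tuple $\bar y\subseteq\bar x$, which lies in one atom of $\varphi$ or has length at most two. The shape of $\varphi$ with the additional edge $\bar y$ is unicoherent, and hereditarily so if the extended theory has constants. Such theories have the finite model property and decidable satisfiability.

*Proof.* For each rule take a fresh predicate $N$. Replace the rule by the universal closure of $F\lor N(\bar y)$, guarded by an atom of $\varphi$ containing $\bar y$ if $|\bar y|>2$. Add $\exists\bar x(\varphi\land N(\bar y))$ as a disjunct of the query. Every counter-model satisfies the rules. Every model of the original theory becomes a counter-model when $N$ is interpreted as $\lnot F$. Theorem 17 applies. ∎

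## 8 The undecidable shapes

### A single triangle

Let $\triangle$ be the query $\exists xyz\,(E(x,y)\land M(x,z)\land N(y,z))$.

**Lemma 19.** There are a two-variable theory $\Sigma_0$ without constants and equality, and a computable sequence of datasets $D_j$, such that no decidable set separates

$$\{j:\Sigma_0\cup D_j\models\triangle\}\qquad\text{from}\qquad\{j:\Sigma_0\cup D_j\not\models_{\mathrm{fin}}\triangle\}.$$

*Proof.* We use two-counter machines that swap their counters at every step. In a configuration $(p,m,n)$ with $p$ non-halting, the state $p$ and the test $m=0$ determine an instruction $(p',d)$. Here $d\in\{-1,0,1\}$ and $m+d\ge0$, and the next configuration is $(p',n,m+d)$. Every two-counter machine can be put in this form by inserting idle steps.

Fix a machine with halting states $\mathit{acc}$ and $\mathit{rej}$ such that the sets of inputs $j$ for which the run from $(p_0,j,0)$ reaches $\mathit{acc}$, respectively $\mathit{rej}$, are recursively inseparable. It exists because two-counter machines simulate Turing machines [Min67].

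*Encoding.* The *class* $[m]$ of a number $m$ is $0$ if $m=0$, and otherwise the element of $\{1,2,3\}$ congruent to $m$ modulo 3. A *message* is a pair of a state and a class. Order the messages linearly. A *position* is a pair $(m,\ell)$ of a number and a message, and it belongs to *block* $m$. In lexicographic order the positions form a ray. The *colour* of $(m,\ell)$ is $([m],\ell)$. The colour $t$ of a position determines the colour $t^+$ of the next one.

A configuration $(p,m,n)$ is *represented* by every pair of positions

$$\big((m,\ell),\ (n,(p,[m]))\big),\qquad\ell\text{ arbitrary}.$$

Think of two pebbles on the ray. The second rests on a message that tells the first where to walk. When the first arrives, they swap roles.

Let $t=(e,\ell)$ and $t'=(f,(p,c))$ be colours with $p$ non-halting, and let $(p',d)$ be the instruction for $p$ and a counter of class $c$. Call $(t,t')$

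- a *walking pair* if $e\equiv c$ or $e\equiv c+d \pmod 3$, and
- a *swapping pair* if $e\equiv c+d\pmod 3$ and $\ell=(p',f)$.

The theory $\Sigma_0$ has a unary predicate $A_t$ for each colour and consists of the universal closures of

1. $A_t(x)\to\exists y(A_{t^+}(y)\land E(x,y)\land E(y,x))$ for all $t$;
2. $A_t(x)\land A_{t'}(y)\to M(x,y)\lor N(x,y)$ for all walking pairs;
3. $A_t(x)\land A_{t'}(y)\land M(x,y)\to M(y,x)$ for all swapping pairs;
4. $A_{t'}(y)\to\lnot M(x,y)$ if the message of $t'$ has state $\mathit{acc}$.

The dataset $D_j$ has a constant for each position in blocks $0,\dots,j$. It records their colours, the relation $E$ in both directions between consecutive positions, and one $M$-atom on a pair representing $(p_0,j,0)$.

*If the run accepts, then $\triangle$ is entailed.* Suppose there is a counter-model. By 1., the constants extend to a sequence of elements indexed by all positions, with the right colours and with $E$ in both directions between consecutive elements. The elements need not be distinct. We name them by their positions and show that every configuration on the run is represented by a pair in $M$.

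This holds initially. Suppose $M((m,\ell),z)$ holds with $z=(n,(p,[m]))$, and let $(p',d)$ be the instruction. Walk along the ray from $(m,\ell)$ to $y^*=(m+d,(p',[n]))$. Every position $y$ on the way lies in block $m$ or $m+d$, so 2. gives $M(y,z)$ or $N(y,z)$. If $M(x,z)$ holds for the preceding position $x$ of the walk, then $N(y,z)$ would give a match of $\triangle$. Hence $M(y,z)$ holds throughout, and in particular $M(y^*,z)$. By 3. we get $M(z,y^*)$, and this pair represents $(p',n,m+d)$. The accepting configuration now violates 4.

*If the run rejects, there is a finite counter-model.* Let $b$ exceed all counter values on the run. Take as domain the positions in blocks $0,\dots,b+3$, with their colours. Let $E$ join consecutive positions in both directions, and also the last position of block $b+3$ with the first position of block $b+1$. Since $[b+4]=[b+1]$, axiom 1. holds.

For each configuration $(p,m,n)$ on the run, with counter change $d$, put into $M$ all pairs

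$$\big((m',\ell),\ (n,(p,[m]))\big)\quad\text{with } m'\in\{m,m+d\}\text{ and }\ell\text{ arbitrary}.$$

For the last configuration take $d=0$. Let $N$ consist of the pairs outside $M$ whose colours form a walking pair. Then $D_j$, 2. and 4. hold. If the displayed pair has swapping colours, then $m'=m+d$ and $\ell=(p',[n])$. Its reverse then represents the next configuration, so 3. holds.

Finally, suppose that $E(x,y)$ holds, that $(x,z)$ is in $M$ because of $(p,m,n)$, and that $N(y,z)$ holds. The position $x$ lies in a block below $b$, so $y$ lies in the block of $x$ or in a neighbouring block. The colours of $(y,z)$ form a walking pair, so the block number of $y$ is congruent to $m$ or $m+d$ modulo 3. The blocks bordering $\{m,m+d\}$ from outside have other residues. Hence $y$ lies in block $m$ or $m+d$, and $M(y,z)$ holds. This contradicts $N(y,z)$, so $\triangle$ has no match. ∎

### From the triangle to all remaining shapes

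**Theorem 20.** Let $q$ be a self-join-free BCQ.

1. If $q$ is not unicoherent, there is a fixed two-variable theory $\Sigma$ without equality and constants such that entailment and finite entailment of $q$ are undecidable, with $D$ as the only input.
2. If $q$ is not hereditarily unicoherent, the same holds for a theory with one constant.
3. If $q$ is not unicoherent, both problems are undecidable when $D=\emptyset$ and the input is an equality-free two-variable GF+TG theory with one transitive predicate. Here the predicates of $q$ are taken to be non-transitive.

*Proof.* 1 and 2: We may assume that $q$ shares no predicate with $\Sigma_0$. Let $V_1,V_2,V_3$ be a hollow triangle of its shape, spanning in case 1. Let $\eta$ replace the variables in $V_1,V_2,V_3$ by $x,y,z$, respectively. In case 1 the remaining variables lie in other components, and $\eta$ replaces them by $x$. In case 2 it replaces them by a new constant.

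No atom $\alpha$ of $q$ meets all three sets, so $\alpha\eta$ has at most two variables. Extend $\Sigma_0$ to $\Sigma$ by adding, for each $\alpha$, the universal closure of

- $E(x,y)\to\alpha\eta$ if $\alpha$ meets $V_1$ and $V_2$;
- $M(x,z)\to\alpha\eta$ if $\alpha$ meets $V_1$ and $V_3$;
- $N(y,z)\to\alpha\eta$ if $\alpha$ meets $V_2$ and $V_3$;
- $\alpha\eta$ otherwise.

Under these axioms $\triangle$ implies $q$.

Conversely, take a counter-model for $\triangle$. Interpret the new constant arbitrarily, and the predicates of $q$ minimally subject to the new axioms. Suppose $h$ is a match of $q$. Since $q$ is self-join-free, $h$ sends each atom $\alpha$ to an instance of $\alpha\eta$ that is required by the axiom for $\alpha$. So $h$ agrees on variables of the same $V_i$ that share an atom. As $V_i$ is connected, $h$ has a constant value $a_i$ on it. The atoms meeting two of the sets now give $E(a_1,a_2)$, $M(a_1,a_3)$ and $N(a_2,a_3)$, a contradiction.

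Thus $\Sigma\cup D_j$ has a (finite) counter-model for $q$ exactly if $\Sigma_0\cup D_j$ has one for $\triangle$. Lemma 19 applies.

3: Let the machine vary and fix the input $j=0$. The accepting and the rejecting machines are again recursively inseparable. Modify the theory of case 1 as follows.

- Replace $D_0$ by $\exists xA_{t_0}(x)$ and $\forall xy(A_t(x)\land A_{t'}(y)\to M(x,y))$. Here $t_0$ is the colour of the first position, and $t,t'$ are the colours of the two positions in the $M$-atom of $D_0$.
- Guard the existential quantifier in axiom 1. by $T(x,y)$, for a transitive predicate $T$.
- Write every other universal axiom as $\forall xy\,\psi(x,y)$ with $\psi$ quantifier-free, and replace it by $\forall xy\big(T(x,y)\to\psi(x,y)\land\psi(y,x)\land\psi(x,x)\big)$.

The sequence of elements built in the proof of Lemma 19 is now a $T$-path. By transitivity, every $\psi$ holds on all pairs of its elements. These are the only pairs used in the accepting case. In the rejecting case, let $T$ be the total relation on the finite counter-model. The sentences replacing $D_0$ hold there, because each colour of class $0$ belongs to exactly one position. ∎

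We can now answer Question 1.

**Theorem 21.** Let $H$ be the shape of a BCQ. For BCQs of shape $H$, the following are equivalent.

1. $H$ is unicoherent.
2. Entailment over constant-free TGF theories is decidable.
3. Finite entailment over constant-free TGF theories is decidable.
4. Entailment and finite entailment over constant-free TGF theories coincide.
5. Entailment over GF+TG theories and datasets without transitive atoms is decidable.

In 5. one may replace GF+TG by TGF+TG, and entailment by finite entailment. For TGF theories with constants, each of 2.–4. holds if and only if the graph of $H$ is chordal and all its triangles are covered.

*Proof.* Condition 1. implies the others by Theorem 17. If 1. fails, apply Theorem 20 to a self-join-free BCQ of shape $H$. This refutes 2., 3. and all variants of 5. It also refutes 4.: entailment and the existence of a finite counter-model are both semi-decidable, so 4. implies 2. The claim for constants follows in the same way, using i) of Lemma 5. ∎

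## 9 Related work

### BCQ answering beyond the guarded fragment

Undecidability of query answering for two-variable logic goes back to Rosati [Ros07] and Pratt-Hartmann [PH09]. The latter obtains it for a fixed sentence and a fixed query. Baader, Bednarczyk and Rudolph [BBR20] prove it for a small fragment without constants and equality. TGF inherits the undecidability [KRS26], as does the guarded fragment with nested equivalences [Fiu26b]. These works exhibit particular hard queries. Theorem 20 covers every self-join-free query outside the decidable class.

The closest earlier work is that of Gottlob, Pieris and Tendera [GPT13]. They show that query answering is undecidable for two-variable GF+TG. They regain decidability for its monadic fragment, and for full GF+TG with a restricted class of queries defined by an acyclicity condition. Theorem 21 determines the exact class of shapes and also treats finite entailment. It assumes that datasets contain no transitive atoms, so we do not claim that it subsumes their results.

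### Query rewriting

Bárány, Gottlob and Otto [BGO14] reduce query answering for GF to satisfiability. They replace a query by a union of acyclic queries and justify this over finite structures with covers. Lemma 8 is a clausal form of their treeification. It uses the separation rule of Schmidt and Hustadt [SH00], as applied to queries in [ZS22], and a recursion over connected sets familiar from treewidth algorithms [ACP87]. What is new is that treeification stays correct under unguarded quantification over pairs when the query is unicoherent.

### Model constructions

Gurevich and Shelah [GS83] use random finite models for the Gödel class, and Fiuk [Fiu26a] uses them for GF and TGF. Fiuk observes that oblivious random choices create forbidden patterns such as triangles, and suggests combining them with classical constructions. Section 5 is a combination of this kind. The random choices supply witnesses, while Otto's covers [Ott12] and Lemma 6 control the matches.

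The bitwise comparison in Lemma 16 adapts an idea from Lutz's lower bounds for description logics [Lut08]. The term "unicoherent" comes from the topology of continua [Kur68].

## 10 Conclusion and Discussion

For equality-free TGF, we have determined which query shapes have decidable entailment: the unicoherent ones if theories have no constants, and the hereditarily unicoherent ones otherwise. The same shapes are exactly those with decidable finite entailment, and exactly those that are finitely controllable. For constant-free theories with transitive guards and datasets without transitive atoms, unicoherence is again the frontier of decidability. Three questions remain open.

1. The classification is by shape. It settles every self-join-free BCQ, and its positive half allows self-joins and unions. An individual query with self-joins can be decidable although its shape is not unicoherent, for instance if it is equivalent to a unicoherent query. We do not classify such queries.
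2. For transitive guards, the combined complexity lies between 2ExpTime and 3ExpTime, and we have not treated transitive atoms in datasets.
3. The rewriting consists of flat guarded Horn clauses and two-variable Horn clauses, so it can be passed to any decision procedure for TGF. A practical procedure should generate these clauses on demand, as the procedure of [ZS22] introduces its definitions during saturation. We have not designed such a refinement.
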